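# Minimax Rates for Risk Neutral Density Estimation with Unbounded Strikes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the best possible rate for estimating a risk neutral density from $n$ noisy European put prices in the functional linear model of Carrasco & Tsafack (2023). We assume independent random strikes with a bounded moment of order $p>3$, errors with bounded conditional variance, and a source condition of order $\mu>0$. When the moment and source bounds are not too small, the minimax integrated squared error is of order $n^{-r}$, where

$$r=\min\left\{\frac{4\mu}{4\mu+5},\ \max\left\{\frac{\mu}{1+3\mu},\ \mu\Big(1-\frac3p\Big)\right\},\ 2-\frac5p\right\}.$$

The Landweber-Fridman estimator attains this rate without logarithmic loss. With homoskedastic errors of bounded fourth moment, it does so in probability under a data-driven stopping rule. For $p=6$, the exponent exceeds the known value $\mu/(2+\mu)$ for every $\mu>0$. We also show that the restriction to probability densities changes the minimax rate when $\mu$ and $p$ are small.

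**Keywords:** Risk neutral density, functional regression, Landweber-Fridman, minimax rate, adaptation.

## 1 Introduction

The risk neutral density (RND) of an asset determines the prices of all European claims with a given maturity. Up to discounting, it is the second derivative of the put price in the strike (Breeden & Litzenberger (1978)), so its recovery from noisy quotes is ill-posed. Nonparametric solutions include shape-constrained smoothing (Ait-Sahalia & Duarte (2003)) and positive convolution approximation (Bondarenko (2003)).

Carrasco & Tsafack (2023), hereafter CT, regress option prices on payoff curves and regularize by Landweber-Fridman (LF) iteration. They assume six moments for the strikes, four moments for the errors and a source condition of order $\mu$. Their Proposition 1 bounds the conditional mean integrated squared error (MISE) by $O_p(\alpha^\mu+1/(n\alpha^2))$, which gives the rate $n^{-\mu/(2+\mu)}$. Babii, Carrasco & Tsafack (2024) obtain the same rate for partial least squares. They also show that it is optimal, up to logarithms, over general functional regressors.

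Faster rates are known under stronger assumptions. Blanchard & Mücke (2018) obtain $n^{-\mu/(\mu+1+1/b)}$ for bounded regressors, Bernstein-type errors and eigenvalues of order $j^{-b}$. Put payoffs with bounded strikes correspond to $b=4$, which gives $n^{-4\mu/(4\mu+5)}$. We call this the bounded-design rate. Mollenhauer et al. (2025) relax the condition on the errors for ridge regression. Hall & Horowitz (2007) allow unbounded regressors, but require spaced eigenvalues and principal component scores of uniformly bounded kurtosis. The model of CT assumes neither boundedness nor a kurtosis condition.

The contribution of this paper is to determine the minimax rate in that model, for every $\mu>0$ and every moment order $p>3$. The bounded-design rate is not always the answer. With six moments, no estimator attains it uniformly when $1/8<\mu<3/4$.

Two of the exponents come from the structure of option pricing. The exponent $\mu/(1+3\mu)$ uses the fact that the RND is nonnegative with unit mass. Where it determines the rate and $(p-3)\mu<1$, it is strictly better than what source and moment conditions alone can deliver (Corollary 1). Its proof rests on a local decomposition of price curves and on an $L^1$ bound for the resolvent of the covariance operator, uniform over strike distributions. The exponent $2-5/p$ uses the linear growth of put prices.

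Our work is also related to two recent minimax studies. Pathak, Wainwright & Xiao (2024) characterize the minimax risk for random linear observations when the ellipsoid and the design law are fixed. Here the design law is unknown, the ellipsoid depends on it, and the parameter must be a density. Lim & Zhang (2026) obtain sharp Wasserstein rates from basket quotes, for a uniform design and a law supported inside a bounded strike range. Sparse quotes at large strikes, which drive our results, do not arise in their setting.

Section 2 describes the model and the estimator. Section 3 gives the upper bound, the lower bound and the stopping rule. Section 4 concludes, and the Appendix contains the proofs.

## 2 Estimation of the risk neutral density

### 2.1 The pricing equation

Let $\mathbb H=L^2([0,\infty))$, with norm $\|\cdot\|$, and let $\|\cdot\|_1$ be the $L^1$ norm. A put with strike $x$ has payoff $Z_x(s)=(x-s)_+$, and $\|Z_x\|^2=x^3/3$. For $u\in\mathbb H$, define the price curve

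$$P_u(x)=\langle Z_x,u\rangle .$$

It is characterized by $P_u''=u$ and $P_u(0)=P_u'(0)=0$. We observe strikes $\kappa_i\ge0$ and undiscounted put prices

$$Y_i=P_f(\kappa_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $f$ is the RND. We consider only puts, because call payoffs are not in $\mathbb H$. Calls can be converted by put-call parity when the forward price is known.

Let $G$ be the law of the strikes and write $G(\phi)=\int\phi\,dG$. The covariance operator is $Ku=E[P_u(\kappa)Z_\kappa]$, so that $\langle Ku,v\rangle=G(P_uP_v)$. The RND solves $Kf=E[YZ_\kappa]$.

Let $(\lambda_j,e_j)$ be the eigenpairs of $K$ with $\lambda_j>0$. Put $|v|_0=\|v\|$ and, for $\theta>0$,

$$|v|_\theta^2=\sum_j\lambda_j^{-\theta}\langle v,e_j\rangle^2 ,$$

with $|v|_\theta=\infty$ if $v$ is not orthogonal to the null space of $K$.

### 2.2 The Landweber-Fridman method

Define $\hat Ku=n^{-1}\sum_iP_u(\kappa_i)Z_{\kappa_i}$ and $\hat C=n^{-1}\sum_iY_iZ_{\kappa_i}$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat K$. The step $\omega\in(0,1]$ is any function of the strikes with $\omega\hat\lambda_1\le1$, for example $1/(1+\operatorname{tr}\hat K)$. A constant step $\omega\le1$ with $\omega\lambda_1<1$ meets this requirement with probability tending to one.

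For $t\ge1$, the estimator after $1/\alpha=\lceil t/\omega\rceil$ steps is

$$\hat f_t=\omega\sum_{l=0}^{1/\alpha-1}(I-\omega\hat K)^l\hat C.\tag{2}$$

The estimator *trimmed at $X$* is obtained by omitting the terms with $\kappa_i>X$ from $\hat K$ and $\hat C$.

### 2.3 Density correction

Like CT, we use the correction of Glad et al. (2003). First replace $\hat f_t$ by $(\hat f_t-\xi)_+$, where $\xi\ge0$ is the smallest number for which the integral is at most one. This is the projection onto the closed convex set $\{h\ge0,\ \int h\le1\}$. Then spread any missing mass uniformly over $[0,n]$. The result $\ddot f_t$ is a density, and for every density $f\in\mathbb H$,

$$\|\ddot f_t-f\|\le\|\hat f_t-f\|+n^{-1/2}.\tag{3}$$

## 3 Asymptotic properties

### 3.1 Convergence rate

We use the following assumptions.

**A1.** The pairs $(\kappa_i,\varepsilon_i)$ are i.i.d., and $E[\kappa_i^p]\le M$ for some $p>3$.

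**A2.** $E[\varepsilon_i|\kappa_i]=0$ and $E[\varepsilon_i^2|\kappa_i]\le\sigma^2$.

**A3.** $f$ is a probability density, and $|f|_\mu\le R$ for some $\mu>0$.

Assumption A1 is close to minimal, since $E\|Z_\kappa\|^2<\infty$ already requires three moments. CT take $p=6$ and also assume a continuous strike density. Assumption A2 allows heteroskedasticity and needs no fourth moment. Assumption A3 is the source condition of CT. No decay or spacing of the eigenvalues is assumed.

Let $\mathcal P$ be the set of models satisfying A1–A3 with given $(p,M,\sigma,\mu,R)$. Define

$$r=\min\left\{\frac{4\mu}{4\mu+5},\ \max\left\{\frac{\mu}{1+3\mu},\ \mu\Big(1-\frac3p\Big)\right\},\ 2-\frac5p\right\},\qquad t_n=n^{4(1-r)/5}.\tag{4}$$

**Proposition 1.** *Let $p>3$ and $\mu>0$.*

*(a) For every $\eta>0$ there is a constant $C$ such that, for all $n$,*

$$\sup_{\mathcal P}\ \Pr\Big(E\big[\|\ddot f_{t_n}-f\|^2\,\big|\,\kappa_1,\dots,\kappa_n\big]>Cn^{-r}\Big)\le\eta .$$

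*(b) The estimator trimmed at $n^{1/p}$ satisfies $\sup_{\mathcal P}E\|\ddot f_{t_n}-f\|^2\le Cn^{-r}$ for some $C$ and all $n$.*

**Remarks.**

1. For $p=6$, the exponent is given by the following table. It is strictly larger than $\mu/(2+\mu)$ throughout.

| Range of $\mu$ | $(0,\frac18]$ | $[\frac18,\frac13]$ | $[\frac13,\frac34]$ | $[\frac34,\infty)$ |
|---|---|---|---|---|
| $r$ | $\frac{4\mu}{4\mu+5}$ | $\frac{\mu}{1+3\mu}$ | $\frac\mu2$ | $\frac{4\mu}{4\mu+5}$ |

2. The exponent $r$ equals the bounded-design exponent for all $\mu>0$ if and only if $p\ge11$.

3. For $3<p<5$, the exponent saturates at $2-5/p$ as $\mu$ grows.

### 3.2 Optimality

**Proposition 2.** *Let $p>3$, $\mu>0$ and $\sigma>0$. There are $M_0,R_0$, depending only on $p$ and $\mu$, such that for $M\ge M_0$, $R\ge R_0$ and some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathcal P}\ \Pr\big(\|\tilde f-f\|^2\ge cn^{-r}\big)\ge c ,$$

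*where the infimum is over all estimators. The bound still holds when the supremum is restricted to $N(0,\sigma^2)$ errors independent of the strikes and to positive continuous strike densities.*

A positive strike density makes $K$ injective. For $p=6$, the restricted models therefore satisfy all the assumptions of Proposition 1 in CT.

The next result isolates the effect of requiring $f$ to be a density.

**Corollary 1.** *In the setting of Proposition 2, enlarge $\mathcal P$ by allowing every $f\in\mathbb H$ with $|f|_\mu\le R$. The minimax MISE is then of order $n^{-r_0}$, where*

$$r_0=\min\Big\{\frac{4\mu}{4\mu+5},\ \mu\Big(1-\frac3p\Big),\ 2-\frac5p\Big\}.$$

**Remarks.**

1. For $p=6$, we have $r>r_0$ whenever $\mu<1/3$. As $p$ decreases to $3$ with $\mu$ fixed, $r_0$ tends to zero, whereas $r$ stays bounded away from zero.

2. The bounded-design rate can fail for a single known design. Take the strike density $7(1+x)^{-8}$, which has six moments, with $\mu=1/4$ and $R$ large. The minimax rate is then $n^{-1/7}$ and not $n^{-1/6}$ (Appendix A.6).

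### 3.3 Data-driven selection of the tuning parameter

The value $t_n$ depends on $\mu$ and $p$. To remove this dependence, we apply the principle of Lepski (1990). Blanchard, Mathé & Mücke (2019) use the same principle for bounded kernels. Define

$$\hat J=1+\max_j j\hat\lambda_j^{1/4},\qquad V(t)=\frac{4\hat J\,t^{5/4}}n,\qquad\hat\sigma^2=\frac1n\sum_iY_i^2 .$$

The statistic $\hat\sigma^2$ serves only as a conservative bound on the noise level. On the grid $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$, select

$$\hat t=\min\big\{t\in\mathcal T:\ \|\hat f_t-\hat f_s\|^2\le36\,\hat\sigma^2V(s)\ \text{ for all }s\in\mathcal T,\ s\ge t\big\}.\tag{5}$$

**A4.** $E[\varepsilon_i^2|\kappa_i]=\sigma^2>0$ and $E[\varepsilon_i^4|\kappa_i]\le M'$.

**Proposition 3.** *For every $p>3$ and $\mu>0$, we have $\|\ddot f_{\hat t}-f\|^2=O_p(n^{-r})$, uniformly over the models in $\mathcal P$ that satisfy A4.*

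Rule (5) involves no trimming and none of the constants in A1–A4.

## 4 Conclusion

Under A1–A3, the LF estimator attains the minimax rate for the RND. This rate is the slower of two. One reflects the cost of differentiating noisy prices twice. The other reflects the cost of regions where few options are quoted, and it can be reduced by the positivity and unit mass of the RND.

Our results concern rates in integrated squared error. They do not cover exact constants, the case $p\le3$, or pointwise confidence intervals.

## Appendix: Proofs

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$, of $t$ and of the model in $\mathcal P$. Put $\beta=p-3$ and $\delta=n^{-\beta/p}$. Since $\|K\|\lesssim1$, we have $|v|_{\theta'}\lesssim|v|_\theta$ for $\theta'\le\theta$.

In Sections A.1–A.4, the estimator is trimmed at $X=Ln^{1/p}$, where $L\ge1$ is a constant. Let $G_n$ put mass $1/n$ on each $\kappa_i\le X$, so that $\langle\hat Ku,u\rangle=G_n(P_u^2)$. Note that $G((X,\infty))\le M/n$. For a nonrandom $\mathbb H$-valued function $\Phi$, separating mean and variance gives

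$$E\|(G-G_n)\Phi\|^2\le\big\|G(\Phi1_{(X,\infty)})\big\|^2+\tfrac1nG\big(\|\Phi\|^21_{[0,X]}\big)\lesssim\tfrac1nG(\|\Phi\|^2).\tag{6}$$

Let $Q_t(x)=(1-\omega x)^{\lceil t/\omega\rceil}$. On $[0,\hat\lambda_1]$, we have $0\le Q_t(x)\le e^{-tx}$ and $1-Q_t(x)\le2tx$. The estimation error is

$$\hat f_t-f=-Q_t(\hat K)f+N_t,$$

where $N_t$ is (2) with $Y_i$ replaced by $\varepsilon_i$. The bias $B(t)=\|Q_t(\hat K)f\|$ does not depend on the errors and is nonincreasing in $t$.

### A.1 The variance

**Lemma 1.** *$E\hat J\lesssim1$ and $E[\|N_t\|^2|\kappa_1,\dots,\kappa_n]\le\sigma^2V(t)$.*

*Proof.* We use a partition argument in the manner of Birman & Solomyak (1967). Let $d\nu=(1+x)^pdG_n$, with total mass $\hat m$, and let $c_p=\int_0^\infty(1+s)^{-p/3}ds<\infty$. For $N\ge1$, at most $2N-2$ points cut $(0,\infty)$ into open intervals $I$ such that

$$\nu(I)\le\hat m/N,\qquad\int_I(1+s)^{-p/3}ds\le c_p/N .$$

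Suppose that $P_u$ and $P_u'$ vanish at these points. If $x\in I$ and $a$ is the left endpoint of $I$, then

$$P_u(x)^2\le(x-a)^3\|u1_I\|^2\le(1+x)^p(c_p/N)^3\|u1_I\|^2 .$$

Hence $\langle\hat Ku,u\rangle\le c_p^3\hat mN^{-4}\|u\|^2$ on a subspace of codimension at most $4N-4$. The min-max principle gives $\hat\lambda_j\lesssim\hat mj^{-4}$. As $E\hat m\lesssim1$, the first claim follows.

Write $\|N_t\|^2=\varepsilon^\top A_t\varepsilon$. The nonzero eigenvalues of the positive semidefinite matrix $A_t$ are

$$\frac{(1-Q_t(\hat\lambda_j))^2}{n\hat\lambda_j}\le\frac1n\min\{2t,\ 4t^2\hat J^4j^{-4}\}.$$

Comparing their sum with an integral yields

$$\operatorname{tr}A_t\le\frac{4\hat J(2t)^{5/4}}{3n}\le V(t),\qquad\|A_t\|\le\frac{2t}n.\tag{7}$$

The second claim follows from A2. ∎

### A.2 The bias under the source condition

**Lemma 2.** *Let $\theta\ge0$ and $\gamma(\theta)=(1-\beta\theta)_+/2$. Unless $\theta=1/\beta<1$,*

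$$\int_0^x|v|\lesssim(1+x)^{\gamma(\theta)}|v|_\theta\qquad\text{for all }x\ge0 .$$

*Proof.* We use the inequality $|\langle v,\psi\rangle|\le|v|_\theta\|K^{\theta/2}\psi\|$.

*Case $0\le\theta<1$.* Let $|\psi|\le1$ be supported in $D_k=[2^k-1,2^{k+1}-1)$. Then $\|\psi\|^2\le2^k$ and $|P_\psi(x)|\le2^kx1\{1+x\ge2^k\}$. Therefore $\|K^{1/2}\psi\|^2\lesssim2^{k(1-\beta)}$, and

$$\|K^{\theta/2}\psi\|\le\|\psi\|^{1-\theta}\|K^{1/2}\psi\|^\theta\lesssim2^{k(1-\beta\theta)/2}.$$

Thus $\int_{D_k}|v|\lesssim2^{k(1-\beta\theta)/2}|v|_\theta$. Sum over $2^k\le1+x$, using $\beta\theta\ne1$.

*Case $1\le\theta\le2$.* Let $|\psi|\le1$ have compact support. For complex $z$ with $1\le\operatorname{Re}z\le2$, put $\psi_z(s)=\psi(s)(1+s)^{(\beta z-1)/2}$. Then $|P_{\psi_z}(x)|\lesssim(1+x)^{(\beta\operatorname{Re}z+3)/2}$. On the two boundary lines,

$$\|K^{z/2}\psi_z\|^2=G(|P_{\psi_z}|^2)\lesssim E(1+\kappa)^p\qquad(\operatorname{Re}z=1),$$

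$$\|K^{z/2}\psi_z\|\le E\big[\kappa^{3/2}|P_{\psi_z}(\kappa)|\big]\lesssim E(1+\kappa)^p\qquad(\operatorname{Re}z=2).$$

The three lines theorem gives $\|K^{\theta/2}\psi_\theta\|\lesssim1$. Hence $\int|v(s)|(1+s)^{(\beta\theta-1)/2}ds\lesssim|v|_\theta$, which implies the claim.

*Case $\theta>2$.* If $\beta>1$, then $\gamma(\theta)=\gamma(2)=0$ and the case $\theta=2$ suffices. If $\beta\le1$, no value of $\theta$ is excluded, and we argue by induction in steps of two. Write $v=Ku$ with $|u|_{\theta-2}=|v|_\theta$. Since $|P_u(y)|\le y\int_0^y|u|$,

$$\int_0^x|v|\le E\big[|P_u(\kappa)|\,\kappa\min(\kappa,x)\big]\lesssim|v|_\theta\,x^{\gamma(\theta)}E(1+\kappa)^{3+\gamma(\theta-2)-\gamma(\theta)} .$$

The last exponent is at most $3+\beta=p$. ∎

**Lemma 3.** *If $|f|_\mu\le R$ and $t\ge n^{4/(4\mu+5)}$, then*

$$EB(t)^2\lesssim n^{-4\mu/(4\mu+5)}+n^{-\mu(1-3/p)}+n^{5/p-2}.$$

*Here $f$ need not be a density.*

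*Proof.* Let $\Delta=K-\hat K$. Apply the first inequality in (6) to $\Phi(x)=P_v(x)Z_x$. The Cauchy-Schwarz inequality gives

$$E\|\Delta v\|^2\lesssim(X^{3-p}+X^3/n)\,G(P_v^2)\lesssim\delta\langle Kv,v\rangle .\tag{8}$$

For $\theta$ covered by Lemma 2, we have $\|\Phi(x)\|\lesssim(1+x)^{5/2+\gamma(\theta)}|v|_\theta$. The same inequality in (6) then gives

$$E\|\Delta v\|^2\lesssim\big(n^{(5+2\gamma(\theta))/p-2}+n^{-1}\big)|v|_\theta^2\lesssim\big(\delta^{2+\theta}+n^{5/p-2}+n^{-1}\big)|v|_\theta^2 .\tag{9}$$

Put $\lambda=n^{-4/(4\mu+5)}+\delta$ and $m=\lceil\mu/2\rceil$. Let $v_0$ be the projection of $f$ on the eigenspaces of $K$ with eigenvalue above $\lambda$, and let $v_j=K^{-j}v_0$. Then $\|f-v_0\|^2\le R^2\lambda^\mu$, and

$$v_0=\hat K^mv_m+\sum_{j=1}^m\hat K^{j-1}\Delta v_j .$$

We have $\|Q_t(\hat K)\hat K^j\|\lesssim\lambda^j$ and $\|v_m\|^2\le R^2\lambda^{\mu-2m}$. Therefore

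$$EB(t)^2\lesssim\lambda^\mu+\sum_{j=1}^mT_j,\qquad T_j=\lambda^{2j-2}E\|\Delta v_j\|^2 .$$

It suffices to show that $T_j\lesssim\lambda^\mu+n^{5/p-2}$. Note that $n^{-1}\le\lambda^\mu$.

If $\mu\le1$, then $m=1$, and (8) gives $T_1\lesssim\delta\lambda^{\mu-1}\le\lambda^\mu$.

If $\mu>1$, then $n^{-1}\le\lambda^2$ and $n^{5/p-2}\le\delta^2\le\lambda^2$. So (9) with $\theta=0$ gives $T_m\lesssim\lambda^\mu$. For $j<m$, we have $|v_j|_{\mu-2j}\le R$. Then (9) with $\theta=\mu-2j$ gives the required bound, unless $\mu-2j=1/\beta<1$.

In this last case, a slightly smaller $\theta$ gives $T_j\lesssim\lambda^{2j-2}(n^{5/p-2+\eta}+n^{-1})$ for any fixed $\eta>0$. If $j\ge2$, the factor $\lambda^2$ absorbs $n^\eta$ for small $\eta$. If $j=1$, then $p>4$ and $\mu<3$. Hence $2-5/p>3/4>4\mu/(4\mu+5)$, and $T_1\lesssim\lambda^\mu$ for small $\eta$. ∎

### A.3 Two auxiliary bounds

The next two lemmas are needed for Proposition 1 only when $1<\mu<1/\beta$, which requires $p<4$. The first is in the spirit of the mesh-free bound of Ciesielski (1963) for projections onto linear splines.

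**Lemma 4.** *There is an absolute constant $C$ such that*

$$\|\lambda(K+\lambda)^{-1}F\|_1\le C\|F\|_1$$

*for all $\lambda>0$, all $F\in L^1\cap\mathbb H$ and all $G$ with a finite third moment.*

*Proof. Step 1: a test function on one interval.* Let $h$ be continuous and convex on $[0,1]$. Let $\tau_0,\tau_1\in\{-1,1\}$ satisfy $\tau_0h(0)\ge0$ and $\tau_1h(1)\ge0$. We construct a continuous, convex, piecewise linear $\psi$ with

$$|\psi|\le1,\quad\psi(0)=\tau_0,\quad\psi(1)=\tau_1,\quad\int h\psi\ge c\int|h|,\tag{10}$$

where $c>0$ is absolute. The case $h=0$ is trivial, and if $h>0$ everywhere we take $\psi=1$. Otherwise $\{h\le0\}$ is an interval $[z_1,z_2]$. Let $H_+$ and $H_-$ be the integrals of the positive and negative parts of $h$. Convexity has three consequences.

- (i) The ratio $h(s)/(z_1-s)$ is nonincreasing on $[0,z_1)$. So the centroid of $h$ on $[0,z_1]$ is at most $z_1/3$. The symmetric statement holds on $[z_2,1]$.
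- (ii) If $[0,z_1]$ or $[z_2,1]$ is longer than $[z_1,z_2]$, then $H_-\le H_+$. This follows by reflection about their common endpoint, where $h$ vanishes.
- (iii) The middle half of $[z_1,z_2]$ carries at least $H_-/8$ of the integral of the concave function $-h$.

Suppose that $\tau_1=-1$ and $z_1>1/2$. Then $\tau_0=1$ and $z_2=1$, and we take $\psi(s)=1-2s$. By (i), $\int h\psi\ge H_+/3$, and by (ii), $H_-\le H_+$. The mirror case is the same.

In all other cases take

$$\psi(s)=\max\Big\{-1,\ 1-\frac s{z_1},\ 1-\frac{1-s}{1-z_2}\Big\},$$

omitting any term with a zero denominator. Then $h\psi\ge0$, and (i) gives $\int h\psi\ge2H_+/3$. If $z_2-z_1<1/3$, then (ii) applies. If $z_2-z_1\ge1/3$, then $\psi\le-1/12$ on the middle half of $[z_1,z_2]$, and (iii) gives $\int h\psi\ge H_-/96$.

This $\psi$ equals $-1$ at any endpoint where that value is required. A required value $1$ is obtained by taking the maximum with a steep line, which changes $\int h\psi$ arbitrarily little. This proves (10).

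*Step 2: reduction.* We may assume that $G$ has finite support and that $F$ is a compactly supported step function. Indeed, rounding $\kappa$ down to finite grids approximates $K$ in operator norm, and step functions approximate $F$ in both $L^1$ and $\mathbb H$. The images under the resolvents converge in $\mathbb H$, so Fatou's lemma transfers the bound.

*Step 3: gluing.* Let $v=\lambda(K+\lambda)^{-1}F$, $h=Kv/\lambda=F-v$ and $\phi=P_v$. The function $h$ is continuous, piecewise linear and compactly supported, with $h''=\lambda^{-1}\phi\,dG$ on $(0,\infty)$. The function $\phi$ is $C^1$, piecewise polynomial and eventually affine.

Choose zeros $0=a_0<\dots<a_N$ of $\phi$ such that $\phi$ does not change sign on any $[a_k,a_{k+1}]$ or on $[a_N,\infty)$. Then $h$ is convex on the pieces where $\phi\ge0$ and concave on those where $\phi\le0$.

Choose $\tau_N\in\{-1,1\}$ with $\tau_N\phi\ge0$ on $[a_N,\infty)$. On this piece $\tau_Nh$ is convex and eventually zero, hence nonnegative. Also $\tau_N\phi'(\infty)\ge0$. For $k<N$, choose signs $\tau_k$ with $\tau_kh(a_k)\ge0$.

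Put $\psi=\tau_N$ on $[a_N,\infty)$. On each bounded piece, apply Step 1 to $h$, or to $-h$ with all signs reversed. We obtain a continuous piecewise linear $\psi$ with $|\psi|\le1$ and $\int h\psi\ge c\|h\|_1$. Moreover $\phi\,d\psi'\ge0$, because $\psi$ has the matching convexity on each piece and $\phi(a_k)=0$. Two integrations by parts give

$$\int v\psi=\tau_N\phi'(\infty)+\int\phi\,d\psi'\ge0 .$$

Thus $\|F\|_1\ge\int(v+h)\psi\ge c\|h\|_1$, and $\|v\|_1\le(1+1/c)\|F\|_1$. ∎

**Lemma 5.** *There is a random function $D\ge0$ with $\sup_xED(x)^2\lesssim n^{-2}$ such that*

$$G(|\zeta|)\le2G_n(|\zeta|)+\int D(x)|\zeta'(x)|\,dx$$

*for every compactly supported $C^1$ function $\zeta$ with $\zeta(0)=0$.*

*Proof.* Let $D(x)=\sup_{y\ge x}(G-2G_n)((x,y))$. For $z>0$, the set $\{|\zeta|>z\}$ is a disjoint union of open intervals whose left endpoints satisfy $|\zeta|=z$. Hence

$$(G-2G_n)(\{|\zeta|>z\})\le\sum_{x:\,|\zeta(x)|=z}D(x).$$

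Integration over $z$ and the area formula give the stated inequality.

Let $\tilde G$ be the restriction of $G$ to $[0,X]$, and fix $z>0$. For each integer $j\ge0$, let $I_j$ be the intersection of the intervals $(x,y)$ with $n\tilde G((x,y))>z+2j$, if there are any. This set is nonrandom, and $n\tilde G(I_j)\ge z+2j$. If $nD(x)>M+z$, then some $I_j$ contains at most $j$ retained strikes. The binomial Chernoff bound gives

$$\Pr(nD(x)>M+z)\le\sum_{j\ge0}e^{-(z+2j)/8}\le5e^{-z/8}.$$

The moment bound follows. ∎

### A.4 The bias for densities

**Lemma 6.** *Under A1 and A3, $EB(t)^2\lesssim t^{-\min(\mu,1)}+n^{-\mu/(1+3\mu)}$ for all $t\ge1$.*

*Proof.* Let $w=n^{\mu/(1+3\mu)}$, so that $(w^3/n)^\mu=1/w$. We bound $\langle f,u\rangle$ for an arbitrary $u\in\mathbb H$ and then choose $u$.

*Step 1: local decomposition of $u$.* Take a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. For $k\ge0$, put

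$$\chi_k(x)=\chi(x/w-k),\qquad I_k=[(k-1)w,(k+1)w]\cap[0,\infty).$$

Define $\rho_k=P_u-\ell_k$, where $\ell_0=0$. For $k\ge1$, if $G_n$ has at least two atoms in $I_k$, let $\ell_k$ be the least squares line for $P_u$ in $L^2(I_k,G_n)$. Otherwise let $\ell_k$ be the tangent to $P_u$ at the single atom, or at $kw$ if there is no atom. In every case,

$$G_n(\rho_k^21_{I_k})\le G_n(P_u^21_{I_k}).\tag{11}$$

Both $\rho_k$ and $\rho_k'$ vanish somewhere in $I_k$. This needs an argument only in the least squares case. If $\rho_k$ had at most one zero in $I_k$, some affine $\ell$ would make $\ell\rho_k$ positive on $I_k$ except at that zero. This contradicts the normal equations. So $\rho_k$ has two zeros, and Rolle's theorem applies.

Since $\rho_k''=u$, it follows that on $I_k$,

$$|\rho_k|+w|\rho_k'|\lesssim w^{3/2}\|u1_{I_k}\|.\tag{12}$$

Put $b_k=(\chi_k\rho_k)''$, $b=\sum_kb_k$ and

$$a=u-b=-\sum_k(\chi_k''\rho_k+2\chi_k'\rho_k').$$

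Then $P_{b_k}=\chi_k\rho_k$. By (12) and the bounded overlap of the intervals $I_k$,

$$\|b\|^2\lesssim\sum_k\|b_k\|^2\lesssim\|u\|^2,\qquad\sup|a|\lesssim w^{-1/2}\|u\|.$$

Consider a nonrandom decomposition $f=f_0+Kv$. Put $\phi=P_v$ and $\zeta_k=\phi\chi_k\rho_k$. Since $\|f\|_1=1$,

$$\langle f,u\rangle=\langle f,a\rangle+\langle f_0,b\rangle+\sum_kG(\zeta_k)\le C(w^{-1/2}+\|f_0\|)\|u\|+\sum_kG(\zeta_k).\tag{13}$$

In Steps 2 and 3 we find a random variable $\Xi\ge0$, the same for all $u$, such that

$$\sum_kG(\zeta_k)\le2\sum_kG_n(|\zeta_k|)+\Xi\|u\|.\tag{14}$$

By (11) and the Cauchy-Schwarz inequality, $\sum_kG_n(|\zeta_k|)\lesssim G_n(\phi^2)^{1/2}\langle\hat Ku,u\rangle^{1/2}$.

Now choose $u=Q_t(\hat K)^2f$. Then $\langle f,u\rangle=B(t)^2$, $\|u\|\le B(t)$ and $\langle\hat Ku,u\rangle\le B(t)^2/t$. Combining (13) and (14), we obtain

$$EB(t)^2\lesssim w^{-1}+\|f_0\|^2+G(\phi^2)/t+E\Xi^2 .\tag{15}$$

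*Step 2: the case $\mu\le1$.* Let $\lambda=1/t+w^3/n$. Let $f_0$ be the projection of $f$ on the eigenspaces with eigenvalue at most $\lambda$, and let $v=K^{-1}(f-f_0)$. Then $\|f_0\|^2\le R^2\lambda^\mu$ and $G(\phi^2)\le R^2\lambda^{\mu-1}$.

We have $(G-G_n)(\zeta_k)=\langle b_k,W_k\rangle$, where

$$W_k=\int_{I_k}\phi(x)\,(Z_x1_{I_k})\,d(G-G_n)(x).$$

For $x\in I_k$, $\|Z_x1_{I_k}\|^2\lesssim w^3$. Thus (6) gives $E\|W_k\|^2\lesssim(w^3/n)G(\phi^21_{I_k})$. So (14) holds with $\Xi=C(\sum_k\|W_k\|^2)^{1/2}$, and $E\Xi^2\lesssim(w^3/n)G(\phi^2)$. By (15),

$$EB(t)^2\lesssim w^{-1}+\lambda^\mu\lesssim w^{-1}+t^{-\mu}.$$

*Step 3: the case $\mu>1$.* Let $\lambda=w^3/n$, $S=\lambda(K+\lambda)^{-1}$ and $m=\lceil\mu/2\rceil$. Take

$$f_0=S^mf,\qquad v=\lambda^{-1}\sum_{j=1}^mS^jf .$$

Then $f=f_0+Kv$. Spectral calculus gives $\|f_0\|^2\le R^2\lambda^\mu=R^2/w$ and $G(\phi^2)=|f-f_0|_1^2\le|f|_1^2\lesssim1$. Lemma 4 gives $\|v\|_1\lesssim1/\lambda$ and $\|Kv\|_1\lesssim1$. We divide the intervals $I_k$ into two nonrandom classes.

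The first class consists of the intervals in which both $\phi$ and $\phi'$ have a zero. It includes $I_0$. On such an interval, $|\phi|+w|\phi'|\lesssim w\|v1_{I_k}\|_1$. By (12),

$$|\zeta_k'|\lesssim w^{3/2}\|v1_{I_k}\|_1\|u\|.$$

By Lemma 5, these intervals contribute at most $2\sum_kG_n(|\zeta_k|)+\Xi_1\|u\|$ to the left side of (14), where

$$\Xi_1=Cw^{3/2}\sum_k\|v1_{I_k}\|_1\int_{I_k}D .$$

Minkowski's inequality gives $(E\Xi_1^2)^{1/2}\lesssim w^{5/2}/(n\lambda)=w^{-1/2}$.

On every other interval, $k\ge1$ and $\phi$ has at most one zero. So there is $x_k\in I_k$ such that $(x-x_k)\phi(x)$ does not change sign on $I_k$. For smooth $\psi$ supported in $I_k$, we have $P_{\psi''}=\psi$ and hence $G(\phi\psi)=\langle Kv,\psi''\rangle$. Apply this to $\chi_k$ and to $(x-x_k)\chi_k$. With $H_k=\|(Kv)1_{I_k}\|_1$, we get

$$|G(\phi\chi_k)|\lesssim H_k/w^2,\qquad G\big(|\phi|\,|x-x_k|\,\chi_k\big)\lesssim H_k/w .$$

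By (12),

$$|G(\zeta_k)|\le|\rho_k(x_k)|\,|G(\phi\chi_k)|+\sup_{I_k}|\rho_k'|\;G\big(|\phi|\,|x-x_k|\,\chi_k\big)\lesssim H_kw^{-1/2}\|u\|.$$

Since $\sum_kH_k\lesssim1$, inequality (14) holds with $\Xi=\Xi_1+Cw^{-1/2}$. Then (15) gives $EB(t)^2\lesssim w^{-1}+t^{-1}$. ∎

### A.5 Proof of Proposition 1

Note that $t_n\ge n^{4/(4\mu+5)}$. If $\beta\mu\ge1$, the maximum in (4) equals $\mu(1-3/p)$, and Lemma 3 gives

$$EB(t_n)^2\lesssim n^{-r}.\tag{16}$$

If $\beta\mu<1$, the maximum equals $\mu/(1+3\mu)$, and we use Lemma 6. For $\mu\le1$, we have $t_n^{-\mu}\le n^{-r}$. For $\mu>1$, we have $r<1/3$, so $t_n^{-1}\le n^{-8/15}\le n^{-r}$. Thus (16) holds in all cases.

Lemma 1 gives $E\|N_{t_n}\|^2\lesssim t_n^{5/4}/n=n^{-r}$. With (3), this proves (b) for every trimming level $Ln^{1/p}$, $L\ge1$.

The trimmed and untrimmed estimators coincide unless some strike exceeds $Ln^{1/p}$. This event depends only on the strikes and has probability at most $M/L^p$. Taking $L$ large and applying Markov's inequality proves (a). ∎

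The same argument shows that, without trimming, $B(t_n)^2=O_p(n^{-r})$ and $\hat J=O_p(1)$ uniformly over $\mathcal P$.

### A.6 Proof of Proposition 2 and Corollary 1

We prove one lower bound for each term of the minimum in (4). The errors are Gaussian and $n$ is large. In each construction, $E\kappa^p$ and $|f|_\mu$ are bounded by constants that depend only on $p$ and $\mu$. These constants define $M_0$ and $R_0$.

Suppose that the strike density equals $g_0>0$ on an interval containing the support of $\psi\in C_c^\infty((0,\infty))$. Then $K\psi^{(4)}=g_0\psi$. With $m=\lceil\mu/2\rceil$, iteration and Hölder's inequality give

$$|\psi|_\mu\le\|\psi\|^{1-\mu/(2m)}\big(g_0^{-m}\|\psi^{(4m)}\|\big)^{\mu/(2m)}.\tag{17}$$

Fix a density $f^\circ\in C_c^\infty((1,2))$ that is positive on $[5/4,7/4]$.

*Step 1: noise.* Fix a positive continuous strike density that equals $1/2$ on $[1,2]$ and decays exponentially. Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $\int\psi=\int s\psi(s)\,ds=0$. For $N=\lceil n^{1/(4\mu+5)}\rceil$, $\tau\in\{0,1\}^N$ and $0<\epsilon\le1$, put

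$$f_\tau(s)=f^\circ(s)+\epsilon N^{-2\mu}\sum_{k=0}^{N-1}\tau_k\,\psi\big(2N(s-5/4)-k\big).$$

These functions are densities, and $|f_\tau|_\mu\lesssim1$ by (17). The price curves of the bumps have disjoint supports, so $\sup|P_{f_\tau}-P_{f^\circ}|\lesssim\epsilon N^{-2\mu-2}$. The Kullback-Leibler divergence of the sample from its law under $f^\circ$ is therefore at most $C\epsilon^2N/\sigma^2$.

The Varshamov-Gilbert lemma provides at least $2^{N/8}$ vectors $\tau$ at mutual Hamming distance at least $N/8$. The corresponding squared distances in $\mathbb H$ are at least $c\epsilon^2N^{-4\mu}$. For small $\epsilon$, the divergences are below one tenth of the logarithm of the number of hypotheses. Fano's method (Tsybakov (2009), Lemma 2.9 and Theorem 2.5) gives the lower bound $n^{-4\mu/(4\mu+5)}$.

Steps 2 and 3 use the following two-point argument. Suppose that two sample laws both dominate one half of a common probability measure. Then, under one of them, any estimator errs by at least half the distance between the two RNDs with probability at least $1/4$.

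*Step 2: a region without quotes.* Let $w=\min\{n^{1/p},n^{\mu/(1+3\mu)}\}$. Choose a positive continuous strike density $g$ such that

$$g=\tfrac12\text{ on }[1,2],\quad g=\tfrac1{8nw}\text{ on }[w,3w],\quad G((3,\infty))\le\tfrac1{2n},\quad\int_{4w}^\infty x^pg(x)\,dx\le1 .$$

Then $E\kappa^p\le3^p+4^p+1$. For $j=0,1$, put

$$\psi_j(s)=w^{-1}f^\circ(s/w-j),\qquad f_j=(1-d)f^\circ+d\psi_j,\qquad d=\big(w(w^3/n)^\mu\big)^{1/2}.$$

The choice of $w$ gives $d\le1$, so each $f_j$ is a density. By (17), $|\psi_j|_\mu^2\lesssim w^{-1}(w^3/n)^{-\mu}$, and hence $|f_j|_\mu\lesssim1$.

With probability at least $1/2$, all strikes lie in $[0,3]$, where the two price curves agree. The two-point argument gives a lower bound of order

$$\|f_1-f_0\|^2\asymp(w^3/n)^\mu=n^{-\max\{\mu/(1+3\mu),\ \mu(1-3/p)\}}.$$

*Step 3: saturation.* Here we choose the RNDs first and then build designs for which they are eigenfunctions. Let

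$$q_0(s)=(s^2+4s+6)e^{-s}/12 .$$

This is a density with $q_0''(s)=s^2e^{-s}/12$. Let $q_1=q_0+\psi$, where $\psi\in C_c^\infty((1,2))$ is nonzero, $\int\psi=0$ and $|\psi''|\le q_0''/2$. Then $q_1$ is convex and tends to zero, so it is also a density.

Put $X=n^{1/p}$ and $d=\epsilon X^3/n$ with $0<\epsilon\le1/2$. For $j=0,1$, define

$$f_j(s)=(1-d)q_0(s)+\frac dX\,q_j(s/X),\qquad g_j=\Lambda_j\frac{f_j''}{P_{f_j}},$$

where $\Lambda_j$ makes $g_j$ integrate to one. Each $g_j$ extends to a positive continuous function on $[0,\infty)$. Since $s^2/(1+s)\lesssim P_{f_j}(s)\le s$,

$$\frac{q_0''(s)}{2s}\le\frac{f_j''(s)}{P_{f_j}(s)}\lesssim(1+s)\Big(e^{-s}+\frac{\epsilon}{nX^2}e^{-s/X}\Big).$$

It follows that $\Lambda_j\asymp1$ and $\int s^pg_j(s)\,ds\lesssim1$. Also $\int_X^\infty g_j\le1/(2n)$ when $\epsilon$ is a small constant.

Under the design $g_j$,

$$Kf_j(s)=\Lambda_j\int(x-s)_+f_j''(x)\,dx=\Lambda_jf_j(s).$$

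Hence $|f_j|_\mu=\Lambda_j^{-\mu/2}\|f_j\|\lesssim1$.

On $[0,X]$, the two RNDs agree, the two price curves agree, and $g_0$ is proportional to $g_1$. So the two sample laws coincide conditionally on all strikes being at most $X$. This event has probability at least $1/2$ under each model. The two-point argument gives a lower bound of order $\|f_1-f_0\|^2\asymp d^2/X\asymp n^{5/p-2}$. This proves Proposition 2. ∎

*Proof of Corollary 1.* Lemmas 1 and 3 give the upper bound for the trimmed, uncorrected estimator with $t=n^{4/(4\mu+5)}$. For the lower bound, keep Steps 1 and 3. In Step 2, take $w=n^{1/p}$ and $f_j=d\psi_j$, since the restriction $d\le1$ is no longer needed. ∎

*The fixed design in Remark 2 of Section 3.2.* Let $g(x)=7(1+x)^{-8}$ and $w=(2n)^{1/7}$, and take the densities $\psi_0,\psi_1$ of Step 2. The identity $K[(\psi_j''/g)'']=\psi_j$ gives $|\psi_j|_2\lesssim w^4\|\psi_j\|$. Hölder's inequality then gives $|\psi_j|_{1/4}^2\lesssim w\|\psi_j\|^2\lesssim1$. All strikes are below $w$ with probability at least $1/2$, and $\|\psi_1-\psi_0\|^2\asymp n^{-1/7}$. Proposition 1 with $p=6$ gives the matching upper bound.

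### A.7 Proof of Proposition 3

All probability statements below are uniform over the models considered. We have $EY_i^2\ge\sigma^2$. Since $|Y_i|\le\kappa_i+|\varepsilon_i|$, the third absolute moment of $Y_i$ is bounded. The weak law of large numbers for uniformly integrable variables gives $\Pr(\hat\sigma^2\ge\sigma^2/2)\to1$ and $\hat\sigma^2=O_p(1)$.

Fix $\eta>0$. Let $t_0$ be the smallest point of $\mathcal T$ that is at least $C_0t_n$, for a constant $C_0\ge1$. It exists for large $n$, because $t_n\le n^{4/5}$. We have $V(t_0)\ge4C_0^{5/4}n^{-r}$ and $B(t_0)^2\le B(t_n)^2=O_p(n^{-r})$. So we can choose $C_0$ such that, with probability at least $1-\eta$,

$$B(t_0)^2\le\sigma^2V(t_0)/2 .$$

By A4 and (7), the conditional variance of $\|N_s\|^2$ is at most $C\operatorname{tr}A_s^2\le2CsV(s)/n$. Chebyshev's inequality and $\hat J\ge1$ give

$$\Pr\big(\|N_s\|^2>2\sigma^2V(s)\big)\lesssim s^{-1/4}.$$

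The sum of these probabilities over the grid points $s\ge t_0$ tends to zero.

Hence, with probability at least $1-\eta-o(1)$, every $s\in\mathcal T$ with $s\ge t_0$ satisfies

$$\|\hat f_s-f\|\le B(t_0)+\|N_s\|\le\tfrac3{\sqrt2}\,\sigma V(s)^{1/2}\le3\hat\sigma V(s)^{1/2}.$$

On this event, $t_0$ passes the test in (5), so $\hat t\le t_0$. Therefore

$$\|\hat f_{\hat t}-f\|\le\|\hat f_{\hat t}-\hat f_{t_0}\|+\|\hat f_{t_0}-f\|\le9\hat\sigma V(t_0)^{1/2}.$$

Finally, $\hat\sigma^2V(t_0)=O_p(n^{-r})$, and (3) completes the proof. ∎
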